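\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\td}{\tilde{d}}
\newcommand{\vmax}{v_{\max}}

\title{Cores of Robust Cooperative Games without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doan and Nguyen showed that a robust cooperative game has a non-empty core exactly
when it is balanced, provided that each player can secure a non-negative payoff and the
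grand coalition always earns a positive one. We give a short, self-contained proof:
shares that minimize the sum of squared positive excesses are either stable, or their
excesses form a balanced map that violates balancedness. We also give direct proofs of
their theorems on imputations and, for two or more disjoint groups of retailers, on the
structure of core solutions of robust newsvendor games.
\end{abstract}
\noindent Keywords: Robust cooperative games; core; balancedness; least squares;
newsvendor games.

\section{Introduction}

Retailers who hold a common stock can use one retailer's leftovers to cover another's
shortage. Whether they agree to do so depends on how the gain is divided. Let
$\cN=\{1,\ldots,N\}$, $N\geq2$, be the set of retailers, let $\td_i\geq0$ be the random
demand of retailer $i$, and let $c$ and $p$ be the unit cost and price, $0<c<p$. If the
demands have joint distribution $P$, a coalition $\cS$ that orders $y\geq0$ units expects
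to earn
\begin{equation}\label{eq:profit}
v_P(y,\cS)=\E_P\big[p\min\{\td(\cS),y\}-cy\big],\qquad \td(\cS)=\sum_{i\in\cS}\td_i .
\end{equation}
For known $P$, M\"uller et al.~\cite{MSS} prove that the optimal profit can always be
divided so that no coalition prefers to leave.

Several models allow the payoffs themselves to be uncertain; Grabisch and
Lorenzini~\cite{GL} survey them. Suijs et al.~\cite{Suijs} let coalitions choose actions
with random payoffs, and Timmer et al.~\cite{Timmer} pay each player a fixed multiple of
the coalition's payoff. Doan and Nguyen~\cite{DN} combine these features with an
uncertainty set that carries no probabilities. Their central result is that such a
\emph{robust cooperative game} has a non-empty core if and only if it is balanced. They
then study newsvendor games in which only some marginals of $P$ are known. We follow the
arXiv version~\cite{DN} and its numbering of theorems. The journal version~\cite{DN20}
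also admits overlapping marginals, and we do not treat its further results.

The core theorem contains the classical theorem of Bondareva~\cite{Bon} and
Shapley~\cite{Sha} as a special case, so quoting the latter would only move the
difficulty elsewhere. Doan and Nguyen, like Bondareva, use strong duality of linear
programs. Shapley works with convex cones, Osborne and Rubinstein~\cite{OR} with a
separating hyperplane, and Aumann~\cite{Aum} with the minimax theorem. Cornet and
Pint\'er~\cite{CP}, who allow infinitely many players, use a theorem of asset pricing.
Our proof needs none of these tools. It uses two facts from calculus: a continuous
function on a compact set has a minimum, and a derivative vanishes at an interior minimum.

The function we minimize is a familiar one. Sums of squared positive parts appear in the
proof of the minimax theorem by Brown and von Neumann~\cite{BvN}. Dax~\cite{Dax} and
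Contesse et al.~\cite{CHP} derive theorems of the alternative from least squares problems.
For a general linear system, the existence of a minimizer needs an argument of its own.
In our setting the one-player coalitions make it immediate. In game theory, Ruiz et
al.~\cite{RVZ} minimize the squares of all excesses, positive or not, and thereby equalize
the players' total excesses. The closest work is that of Laplace Mermoud~\cite{LM} on a
flow driven by the dissatisfied coalitions. He shows that in a balanced game these
coalitions form an unbalanced collection at any efficient allocation outside the core, so
that the flow rests only on the core. The last step of our proof is this observation,
used here to establish that a core point exists.

\subsection*{Contributions and paper outline}
Section~\ref{sec:det} fixes notation. The remaining sections give new proofs of the four
theorems of~\cite{DN}, and no result of that paper is assumed.
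\begin{enumerate}
\item[(1)] Section~\ref{sec:robust} proves the criterion for imputations
(Theorem~\ref{thm:imp}) and the main result, the core theorem (Theorem~\ref{thm:core}),
under the same sign conditions as in~\cite{DN}. The pair of linear programs and the
duality theorem are replaced by one elementary minimization.
\item[(2)] Section~\ref{sec:news} treats robust newsvendor games in which some order is
profitable for the grand coalition under every admissible distribution. We exhibit an
imputation (Theorem~\ref{thm:nimp}) and, for at least two groups of retailers, derive the
structure of core solutions (Theorem~\ref{thm:ncore}). In~\cite{DN}, both proofs rest on
a duality result of Doan and Natarajan~\cite{DNat}. Here the first needs only the benefit
of pooling, and the second needs one explicit joint distribution.
\end{enumerate}

\section{Deterministic Cooperative Games}\label{sec:det}

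Write $\cC$ for the family of non-empty proper subsets of $\cN$, and put
$x(\cS)=\sum_{i\in\cS}x_i$ and $t^+=\max\{t,0\}$. A deterministic game $(\cN,v)$ assigns
a real value $v(\cS)$ to each coalition. Its \emph{core} consists of the vectors $x$ with
$x(\cN)=v(\cN)$ and $x(\cS)\geq v(\cS)$ for all $\cS\in\cC$. The \emph{excess} of $\cS$
at $x$ is $v(\cS)-x(\cS)$.

A map $\mu:\cC\to[0,\infty)$ is \emph{balanced} if $\sum_{\cS\ni i}\mu(\cS)=1$ for every
$i\in\cN$. Exchanging the order of summation shows that such a map satisfies
\begin{equation}\label{eq:count}
\sum_{\cS\in\cC}\mu(\cS)\,x(\cS)=x(\cN)\qquad\text{for all }x\in\R^N .
\end{equation}

For newsvendor profits we shall use the usual pooling inequality. If
$\cS_1,\ldots,\cS_k$ partition $\cN$ and $y_1,\ldots,y_k\geq0$, then for every $P$,
\begin{equation}\label{eq:pool}
v_P\Big(\sum_j y_j,\cN\Big)\geq\sum_j v_P(y_j,\cS_j),
\end{equation}
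because $\min\{\td(\cN),\sum_jy_j\}\geq\sum_j\min\{\td(\cS_j),y_j\}$.

\section{Robust Cooperative Games}\label{sec:robust}

We recall the model of~\cite{DN}. Each coalition $\cS$ has a non-empty set $\cA(\cS)$ of
actions. Action $a$ pays it $v_u(a,\cS)\in\R$, where $u$ ranges over a non-empty
uncertainty set $\cU$. A \emph{decision} of $\cS$ is a pair $(a,z)$ with $a\in\cA(\cS)$,
$z\in\R^{\cS}$ and $z(\cS)=1$; thus efficiency is part of the definition. Under this
decision, player $i$ receives $v_u(a,\cS)z_i$.

\begin{definition}
Let $(a,z)$ be a decision of $\cN$. A coalition $\cS\in\cC$ \emph{breaks away} if it has
a decision $(\alpha,\hat z)$ such that, for some $u\in\cU$,
\begin{equation}\label{eq:break}
v_u(\alpha,\cS)\,\hat z_i>v_u(a,\cN)\,z_i\qquad\text{for all }i\in\cS .
\end{equation}
The decision $(a,z)$ is an \emph{imputation} if no single player breaks away. It belongs
to the \emph{core} if no $\cS\in\cC$ breaks away.
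\end{definition}

\begin{assumption}\label{as:sign}
(i) Every player $i$ has an action $\alpha\in\cA(\{i\})$ with $v_u(\alpha,\{i\})\geq0$
for all $u\in\cU$. (ii) $v_u(a,\cN)>0$ for all $a\in\cA(\cN)$ and $u\in\cU$.
\end{assumption}

For $a\in\cA(\cN)$ and $\cS\in\cC$, put
\[
\vmax(a,\cS)=\sup_{u\in\cU,\ \alpha\in\cA(\cS)}\frac{v_u(\alpha,\cS)}{v_u(a,\cN)}
\in(-\infty,+\infty].
\]
Doan and Nguyen write a maximum here. We do not need it to be attained, and we read
$0\cdot\infty$ as $0$. A lone player must take $\hat z_i=1$, so
\begin{equation}\label{eq:single}
\text{player $i$ does not break away}\iff z_i\geq\vmax(a,\{i\}).
\end{equation}

\begin{theorem}\label{thm:imp}
Under Assumption~\ref{as:sign}, an imputation exists if and only if
$\sum_{i\in\cN}\vmax(a,\{i\})\leq1$ for some $a\in\cA(\cN)$.
\end{theorem}

\begin{proof}
Numbers $z_i$ with sum $1$ can meet the lower bounds in \eqref{eq:single} exactly when
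these bounds have sum at most $1$.
\end{proof}

\begin{definition}
The game is \emph{balanced} if some action $a\in\cA(\cN)$ satisfies
\begin{equation}\label{eq:bal}
\sum_{\cS\in\cC}\mu(\cS)\,\vmax(a,\cS)\leq1\qquad\text{for every balanced map }\mu .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:core}
Under Assumption~\ref{as:sign}, the core of a robust cooperative game is non-empty if and
only if the game is balanced.
\end{theorem}

We first express stability by linear inequalities. This step condenses Lemma~2
of~\cite{DN} and uses the same equal division of the surplus.

\begin{lemma}\label{lem:lin}
Under Assumption~\ref{as:sign}, a decision $(a,z)$ of $\cN$ is in the core if and only if
$z(\cS)\geq\vmax(a,\cS)$ for all $\cS\in\cC$.
\end{lemma}

\begin{proof}
If $\cS$ breaks away, summing \eqref{eq:break} over $i\in\cS$ gives
$z(\cS)<\vmax(a,\cS)$. Conversely, let $(a,z)$ be in the core. Then $z\geq0$ by
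\eqref{eq:single} and Assumption~\ref{as:sign}. If $z(\cS)<\vmax(a,\cS)$, choose
$\alpha$ and $u$ with $\rho:=v_u(\alpha,\cS)/v_u(a,\cN)>z(\cS)\geq0$. Put
$\delta=(\rho-z(\cS))/|\cS|>0$ and $\hat z_i=(z_i+\delta)/\rho$ for $i\in\cS$. Then
$\hat z(\cS)=1$ and $v_u(\alpha,\cS)\hat z_i=v_u(a,\cN)(z_i+\delta)$. So $\cS$ breaks
away, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
If $(a,z)$ is in the core, Lemma~\ref{lem:lin} and \eqref{eq:count} give \eqref{eq:bal}.

Now let $a$ satisfy \eqref{eq:bal}, and write $w(\cS)=\vmax(a,\cS)$. These values are
finite, since \eqref{eq:bal} includes $w(\cS)+w(\cN\setminus\cS)\leq1$. Choose $z$ to
minimize
\[
F(z)=\sum_{\cS\in\cC}\Big(\big(w(\cS)-z(\cS)\big)^+\Big)^2
\qquad\text{subject to }z(\cN)=1 .
\]
A minimizer exists because $F$ is continuous and its sublevel sets on this hyperplane are
bounded: the term $\cS=\{i\}$ bounds $z_i$ from below, and $z(\cN)=1$ then bounds each
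coordinate from above.

Let $e(\cS)=(w(\cS)-z(\cS))^+$ at the minimizer. Since $(t^+)^2$ has derivative $2t^+$,
we have $\partial F/\partial z_i=-2\sum_{\cS\ni i}e(\cS)$. A transfer between two players
cannot decrease $F$, so these partial derivatives are equal. Hence there is a number
$\lambda$ with
\[
\sum_{\cS\ni i}e(\cS)=\lambda\qquad\text{for all }i\in\cN .
\]
If $e\neq0$, then $\lambda>0$ and $\mu=e/\lambda$ is a balanced map. Wherever
$\mu(\cS)>0$ we have $w(\cS)>z(\cS)$, so \eqref{eq:count} gives
\[
\sum_{\cS\in\cC}\mu(\cS)w(\cS)>\sum_{\cS\in\cC}\mu(\cS)z(\cS)=1,
\]
contrary to \eqref{eq:bal}. Therefore $e=0$, and $(a,z)$ is in the core by
Lemma~\ref{lem:lin}.
\end{proof}

\begin{remark}
The minimization is informative for any action $a$ whose values $\vmax(a,\cS)$ are
finite. If the minimum of $F$ is zero, every minimizer gives a core decision. Otherwise
$e/\lambda$ is a balanced map for which the left side of \eqref{eq:bal} equals
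$1+F(z)/\lambda$. With $v$ in place of $w$ and the constraint $z(\cN)=v(\cN)$, the same
lines prove the Bondareva--Shapley theorem.
\end{remark}

\section{Robust Newsvendor Games}\label{sec:news}

Let the retailers be partitioned into non-empty groups $\cN_1,\ldots,\cN_R$, and let the
demand vector of group $r$ have a known distribution $P_r$. The uncertainty set is the
class $\cP$ of all joint distributions with marginals $P_1,\ldots,P_R$, and payoffs are
given by \eqref{eq:profit}.

Put $\beta=(p-c)/p$. If $\cS$ lies within one group, $v_P(\cdot,\cS)$ does not depend on
$P$. As in the classical newsvendor problem, it is maximized by any $\beta$-quantile
$y^*(\cS)$ of $\td(\cS)$. We write $\bar v(\cS)\geq0$ for its maximum. The action set of
$\cS\in\cC$ is $\{y^*(\cS)\}$ if $\cS$ lies within one group, and $\R_+$ otherwise. The
action set of the grand coalition is
\[
\cY(\cN)=\{y\geq0: v_P(y,\cN)>0\text{ for all }P\in\cP\}.
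\]
As in~\cite{DN}, we assume that $\cY(\cN)\neq\emptyset$. This holds, for instance, if the
total demand of some group is almost surely at least a constant $m>0$, since then
$v_P(m,\cN)=(p-c)m$. Assumption~\ref{as:sign} is satisfied by construction.

\subsection{Imputations}

\begin{theorem}\label{thm:nimp}
A robust newsvendor game with $\cY(\cN)\neq\emptyset$ has an imputation.
\end{theorem}

\begin{proof}
Let $M=\sum_i\bar v(\{i\})$. If $M=0$, no retailer can earn a positive profit alone, so
any $y\in\cY(\cN)$ with equal shares is an imputation. If $M>0$, take
$y=\sum_iy^*(\{i\})$ and $z_i=\bar v(\{i\})/M$. By \eqref{eq:pool}, $v_P(y,\cN)\geq M$ for
all $P\in\cP$. Hence $y\in\cY(\cN)$ and $v_P(y,\cN)z_i\geq\bar v(\{i\})$ for all $i$
and $P$.
\end{proof}

\subsection{Core Solutions}

Define $v_{wc}(\cN)=\sup_{y\geq0}\inf_{P\in\cP}v_P(y,\cN)$, and call an order that attains
this supremum \emph{worst-case optimal}. Put $V=\sum_{r=1}^R\bar v(\cN_r)$.

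\begin{theorem}\label{thm:ncore}
Let $R\geq2$, and let $(y,z)$ be in the core of the robust newsvendor game. Then:
\begin{itemize}
\item[(a)] the order $y$ is worst-case optimal, and $v_{wc}(\cN)=V$;
\item[(b)] for every $r$, the vector $(v_{wc}(\cN)z_i)_{i\in\cN_r}$ is in the core of the
deterministic game $(\cN_r,\bar v)$.
\end{itemize}
\end{theorem}

The proof rests on a distribution under which the groups gain nothing by pooling. It is a
two-level version of the comonotone coupling (see Dhaene et al.~\cite{Dha}): all groups
have low demand together, or all have high demand together. The linear bound
\eqref{eq:split} below is of the kind used by Montrucchio and Scarsini~\cite{MS} and Chen
and Zhang~\cite{CZ} to construct core allocations when $P$ is known.

\begin{lemma}\label{lem:worst}
There is $P^*\in\cP$ with $v_{P^*}(y,\cN)\leq V$ for all $y\geq0$.
\end{lemma}

\begin{proof}
Let $Q=\beta L+(1-\beta)H$ for probability measures $L$ and $H$, and let $D\geq0$ satisfy
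$\E_LD<\infty$. Since $p\beta=p-c$ and $p(1-\beta)=c$,
\begin{equation}\label{eq:split}
\E_Q[p\min\{D,y\}-cy]=(p-c)\,\E_L\min\{D,y\}-c\,\E_H(y-D)^+\leq(p-c)\,\E_LD .
\end{equation}
Equality holds exactly when $L(D\leq y)=H(D\geq y)=1$.

Write $D_r=\td(\cN_r)$ and $y_r=y^*(\cN_r)$. As $P_r(D_r<y_r)\leq\beta\leq
P_r(D_r\leq y_r)$, we can write $P_r=\beta L_r+(1-\beta)H_r$ with probability measures
satisfying $L_r(D_r\leq y_r)=H_r(D_r\geq y_r)=1$. Indeed, let $\beta L_r$ consist of the
mass of $P_r$ on $\{D_r<y_r\}$ and a suitable fraction of its mass on $\{D_r=y_r\}$. The
equality case of \eqref{eq:split} gives $\bar v(\cN_r)=(p-c)\E_{L_r}D_r$. Set
\[
P^*=\beta\,(L_1\otimes\cdots\otimes L_R)+(1-\beta)\,(H_1\otimes\cdots\otimes H_R).
\]
Then $P^*\in\cP$, and \eqref{eq:split} with $D=\sum_rD_r$ gives
$v_{P^*}(y,\cN)\leq(p-c)\sum_r\E_{L_r}D_r=V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ncore}]
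Since $R\geq2$, every non-empty $\cS\subseteq\cN_r$ belongs to $\cC$. By
Lemma~\ref{lem:lin},
\begin{equation}\label{eq:group}
z(\cS)\,v_P(y,\cN)\geq\bar v(\cS)\qquad\text{for all }P\in\cP .
\end{equation}
Summing over $\cS=\cN_1,\ldots,\cN_R$ gives $v_P(y,\cN)\geq V$ for all $P$. By
Lemma~\ref{lem:worst}, no order guarantees more than $V$. This proves (a), and also
$v_{P^*}(y,\cN)=V$.

Now \eqref{eq:group} with $P=P^*$ says that $x=Vz$ satisfies $x(\cS)\geq\bar v(\cS)$ for
all non-empty $\cS\subseteq\cN_r$. Since $\sum_rx(\cN_r)=V=\sum_r\bar v(\cN_r)$, each of
the inequalities $x(\cN_r)\geq\bar v(\cN_r)$ is an equality. This proves (b).
\end{proof}

\begin{remark}
The worst-case optimal orders are exactly the sums of optimal orders of the groups. In
particular, $y=\sum_ry^*(\cN_r)$ in Theorem~\ref{thm:ncore} when the quantiles are
unique. Every such sum is worst-case optimal, with value $V$, by \eqref{eq:pool} and
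Lemma~\ref{lem:worst}. For the converse, let $\ell_r$ be the essential supremum of $D_r$
under $L_r$, and $h_r$ its essential infimum under $H_r$. By the equality case of
\eqref{eq:split}, the optimal orders of group $r$ form the interval $[\ell_r,h_r]$. A
worst-case optimal $y$ has $v_{P^*}(y,\cN)=V$, and the same equality case, applied to the
product measures, gives $\sum_r\ell_r\leq y\leq\sum_rh_r$.
\end{remark}

\begin{remark}
The condition $R\geq2$ is implicit in~\cite{DN}, where the proof treats each $\cN_r$ as a
proper coalition. For $R=1$ there is no ambiguity. If the grand coalition is then confined
to the order $y^*(\cN)$, as~\cite{DN} permits, both conclusions follow at once from
Lemma~\ref{lem:lin}. If it may use all of $\cY(\cN)$, part (a) can fail. Take $N=2$, with
$\td_1$ uniform on $[0,1]$ and $\td_2=1-\td_1$. Then $\bar v(\{i\})=(p-c)\beta/2$, and
$v_P(y,\cN)=(p-c)y$ for $y\leq1$. Equal shares are thus stable for every
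$y\in[\beta,1]$, although only $y=1$ is optimal.
\end{remark}

\section{Conclusion}

Under the sign conditions of Doan and Nguyen, the core theorem for robust cooperative
games follows from one observation: when the squared positive excesses are minimized,
every player carries the same total positive excess. The excesses therefore vanish or
furnish a balanced map that violates \eqref{eq:bal}. For robust newsvendor games, pooling
the individual orders yields an imputation, and with two or more groups a two-level
coupling yields the structure of core solutions. None of these arguments calls on a
duality or separation theorem.

\end{document}
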